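# Admissibility of robust and resampled portfolio estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust counterparts and Michaud's resampling give consistent portfolio estimators, but consistency does not separate good robustifications from bad ones. We ask which of them cannot be improved out of sample for all mean vectors at once. We assume normal returns with known covariance matrix and a polytope of feasible portfolios of dimension at least two. For the mean–standard deviation objective and every sample size, a non-trivial uncertainty set of fixed shape around the sample mean is admissible if and only if it acts on the feasible portfolios like a shifted confidence ellipsoid. Every other such set is strictly dominated for every mean vector. The same classification holds for non-affine convex penalties. The resampled portfolio is always strictly dominated, and for normal resampling we construct an explicit improvement. With the variance as risk term, normal resampling and all ellipsoidal uncertainty sets are strictly dominated. The domination persists to first order for estimated covariances and non-normal returns with a density and finite fourth moments, when a fixed time window is sampled ever more frequently.

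**Keywords:** portfolio optimization, admissibility, uncertainty sets, resampling

**AMS subject classification:** 62C15, 62P05, 90C25, 91G10

## 1 Introduction

An optimal portfolio computed from historical data is a statistical estimator. Schöttle and Werner [24] showed that the Markowitz, the robust and the resampled portfolio estimator are all consistent. Behind their study is the question whether robustification adds value, and which robustification to use. Consistency cannot answer it, since all candidates pass the test. We use the basic finite sample test instead. An estimator is *admissible* if no other estimator has an expected out-of-sample objective that is at least as good in every market and better in some.

Our starting point is Proposition 4.5 of [24]: the robust counterpart with the confidence ellipsoid only moves the investor along the classical efficient frontier. This makes the ellipsoid look redundant and suggests searching for uncertainty sets that produce a new frontier. We show that, apart from a shift of the mean, such a search can only produce dominated estimators. The precise statements are Theorems 3.5, 4.2 and 5.3. They assume normal returns, a known covariance matrix and a feasible polytope of dimension at least two.

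Many uncertainty sets have been proposed within the framework of Ben-Tal and Nemirovski [4], see for example [7, 11, 12, 26]. That the confidence ellipsoid amounts to Bayesian shrinkage is known, see Garlappi, Uppal and Wang [11] and Scherer [23]. This gives the easy half of our classification. Michaud's resampling [19] has been debated largely through simulations. Scherer [22] criticized its lack of a decision-theoretic basis. Markowitz and Usmen [18] found that it beat a Bayesian competitor, and Harvey, Liechty and Liechty [14] obtained contrary results in a replay. Frahm [10] gave conditions under which an investor gains from resampling.

Uniform improvements on plug-in portfolios are known mainly without inequality constraints, see Jorion [15] and Kan and Zhou [16]. The closest work with constraints is by Davarnia and Cornuéjols [9] and by Basu, Nguyen and Sun [3]. They study admissibility of the plug-in solution for linear and quadratic objectives and do not treat robustified solutions. Chen, Guntuboyina and Zhang [8] show that convex penalized least squares estimators are admissible up to a constant factor. Lam and Wang [17] characterize when regularized and robust solutions beat the plug-in solution asymptotically, at a fixed regular optimum. To our knowledge, neither the admissible uncertainty sets nor the admissibility of resampling have been determined before.

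The paper makes three contributions.

1. For the mean–standard deviation objective, we prove that an admissible regularized estimator must be a Markowitz portfolio for an affinely rescaled sample mean. This reduces the infinite-dimensional choice of a non-trivial uncertainty set to a radius and a centre.
2. We prove that the resampled portfolio is strictly dominated, and we give a formula for a better estimator in the case of normal resampling and the mean–standard deviation objective.
3. We show that these dominations survive the estimation of the covariance matrix, to first order under high-frequency sampling.

That admissible rules are limits of Bayes rules is classical, see Sacks [21] and Brown [5]. The new part is the rigidity that follows from it. The interior of the feasible set forces the limiting prior to be spherical up to an exponential tilt, and one facet then forces it to be Gaussian.

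Section 2 sets up the framework and Section 3 proves the rigidity theorem. Sections 4 and 5 apply it to robust and to resampled portfolios. Section 6 treats estimated covariances.

## 2 Mathematical framework

### 2.1 Market setting

**Assumption 2.1.** *The returns $R_1,\dots,R_S\in\mathbb R^n$, $S\ge1$, are i.i.d. $\mathcal N(\mu,\Sigma)$. The mean $\mu\in\mathbb R^n$ is unknown, and $\Sigma$ is known and positive definite. The feasible set $X=\{x \mid x^T\mathbf 1=1,\ Ax\le b\}$ is compact and has dimension $d\ge2$.*

Long-only portfolios of at least three assets are the standard example. Treating $\Sigma$ as exact follows the discussion of uncertainty sets in [24, Section 4.2]. The assumption is in force up to the end of Section 5. We write $\hat\mu$ for the sample mean and $\sigma(x)=\sqrt{x^T\Sigma x}$.

For $\alpha>0$ and positive definite $C$, the objective is $f(x,r,C)=\rho_C(x)-x^Tr$ with one of the risk terms
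$$\text{(SD)}\quad \rho_C(x)=\alpha\sqrt{x^TCx},\qquad\qquad \text{(V)}\quad \rho_C(x)=\tfrac{\alpha}{2}\,x^TCx .$$
Up to a positive factor, (SD) is the objective of [24] with $\alpha=(1-\lambda)/\lambda$ and $0<\lambda<1$. The minimizer $x^*(r,C)$ over $X$ is unique and continuous in $(r,C)$. We put $\rho=\rho_\Sigma$.

**Definition 2.2.** *A portfolio estimator $\hat x$ is a measurable function of the sample with values in $X$. Its expected out-of-sample objective is*
$$J(\mu,\hat x)=\mathbf E_\mu\, f(\hat x,\mu,\Sigma).$$
*It is* admissible *if no $\hat x'$ satisfies $J(\mu,\hat x')\le J(\mu,\hat x)$ for all $\mu$ with strict inequality for some $\mu$. It is* strictly dominated *if some $\hat x'$ satisfies $J(\mu,\hat x')<J(\mu,\hat x)$ for all $\mu$.*

Both risk terms are strongly convex on $X$, as the canonical form below shows. Hence there is $c_0>0$, locally uniform in $\Sigma$, with
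$$J\big(\mu,\tfrac12(\hat x+\hat x')\big)\le \tfrac12J(\mu,\hat x)+\tfrac12J(\mu,\hat x')-c_0\,\mathbf E_\mu|\hat x-\hat x'|^2. \tag{2.1}$$
The laws of the sample are mutually equivalent. So every estimator is either admissible or strictly dominated. Moreover, an estimator that is nowhere worse than an admissible one equals it almost surely.

### 2.2 Regularized portfolio estimators

**Definition 2.3.** *A* regularizer *is a lower semicontinuous convex function $P:X\to\mathbb R\cup\{\infty\}$, finite on the relative interior of $X$, such that*
$$x_P(r)=\arg\min_{x\in X}\ \{P(x)-x^Tr\}$$
*is unique for every $r$. We call $x_P(\hat\mu)$ a* regularized estimator.

The regularizer may depend on $\Sigma$, $S$ and $\alpha$, but not on the sample. With $P=\infty$ outside $X$ we have $x_P=\nabla P^*$, where $P^*$ is the convex conjugate. In particular $x_P$ is continuous. We refer to Rockafellar [20] for such facts. The choice $P=\rho$ gives the Markowitz estimator. We shall see that robust and resampled portfolios also belong to this class.

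### 2.3 Canonical form

Let $x_0$ minimize $\sigma$ on the affine hull of $X$, and let $\sigma_0=\sigma(x_0)>0$. Choose an $n\times d$ matrix $B$ whose columns span the directions of $X$, with $B^T\Sigma B=\sigma_0^2I$. Then $B^T\Sigma x_0=0$. We have $X=x_0+BK$ for a polytope $K\subset\mathbb R^d$ with non-empty interior, and $\sigma(x_0+Bz)=\sigma_0\sqrt{1+|z|^2}$. Put
$$y=\tfrac{\sqrt S}{\sigma_0}B^T\hat\mu,\qquad \theta=\tfrac{\sqrt S}{\sigma_0}B^T\mu,\qquad q(z)=\tfrac{\sqrt S}{\sigma_0}\rho(x_0+Bz).$$
Then $y\sim\mathcal N(\theta,I)$ and, for some $\gamma>0$,
$$\text{(SD)}\quad q(z)=\gamma\sqrt{1+|z|^2},\qquad\qquad\text{(V)}\quad q(z)=\tfrac\gamma2(1+|z|^2).$$
In both cases $0\prec\nabla^2q\preceq\gamma I$. We write $p=\nabla q$ and $z^*(\theta)=\arg\min_{z\in K}\{q(z)-\theta^Tz\}$.

A *rule* is a measurable map $\delta:\mathbb R^d\to K$. It defines the estimator $x_0+B\delta(y)$, whose objective is $\frac{\sigma_0}{\sqrt S}\,j(\theta,\delta)-x_0^T\mu$ with
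$$j(\theta,\delta)=\mathbf E_\theta\big[q(\delta(y))-\theta^T\delta(y)\big].$$
If this estimator is admissible, then $\delta$ is admissible among rules.

A regularized estimator corresponds to $\delta=\nabla Q^*$ with $Q(z)=\frac{\sqrt S}{\sigma_0}P(x_0+Bz)$. Its fibres $\delta^{-1}(z)=\partial Q(z)$ are non-empty and convex for $z\in\operatorname{int}K$. They are also locally bounded there. Thus $\delta$ is a proper map with connected fibres from the open set
$$\Omega=\delta^{-1}(\operatorname{int}K)$$
onto $\operatorname{int}K$. It follows that $\Omega$ is connected.

## 3 Admissible portfolio estimators

The *cumulant function* of a non-zero measure $\nu$ on $\mathbb R^d$ is $u(y)=\log\int e^{y^T\theta}\nu(d\theta)$. We use the following standard facts, see [5]. The function $u$ is convex and lower semicontinuous. It is real analytic on the interior $D$ of the set where it is finite. Its values on any non-empty open subset of $D$ determine $\nu$. If $\nu$ is not concentrated on a hyperplane, then $u$ is strictly convex where it is finite, and $\nabla^2u\succ0$ on $D$.

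### 3.1 Approximation by Bayes rules

The first two lemmas adapt the classical complete class argument [5, 21] to our loss. They hold for both risk terms.

**Lemma 3.1.** *Let $\delta$ be an admissible rule. Then there are finitely supported measures $\nu_k$, with cumulant functions $u_k$, such that $z_k(y):=z^*(\nabla u_k(y))\to\delta(y)$ for almost every $y$.*

*Proof.* The rules form a convex, weakly compact subset of $L^2(\mathcal N(0,I))$. On this set each $j(\theta,\cdot)$ is convex and norm continuous, hence weakly lower semicontinuous. Let $\theta_1=0,\theta_2,\dots$ be dense in $\mathbb R^d$. By the minimax theorem [25], the function
$$(\delta',\pi)\mapsto\sum_{i\le k}\pi_i\,[\,j(\theta_i,\delta')-j(\theta_i,\delta)\,],$$
where $\pi$ ranges over probability vectors, has a saddle point $(z_k,\pi^k)$. Its value is at most $0$. So $z_k$ is the Bayes rule for the prior $\pi^k$, and $j(\theta_i,z_k)\le j(\theta_i,\delta)$ for $i\le k$. The Bayes rule applies $z^*$ to the posterior mean. This mean is $\nabla u_k(y)$ for $\nu_k=e^{-|\theta|^2/2}\pi^k$.

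Any weak cluster point of $(z_k)$ is at least as good as $\delta$ at every $\theta_i$, and by continuity at every $\theta$. It therefore equals $\delta$. Hence $z_k\to\delta$ weakly. Strong convexity of $q$ on $K$ gives, for some $c>0$,
$$0\ge j(0,z_k)-j(0,\delta)\ge\langle p\circ\delta,\,z_k-\delta\rangle_{L^2}+c\,\|z_k-\delta\|_{L^2}^2 .$$
So $z_k\to\delta$ in norm, and almost everywhere along a subsequence. □

**Lemma 3.2.** *Let $\delta=\nabla Q^*$ be an admissible regularized rule. After passing to a subsequence and multiplying the $\nu_k$ by constants, there is a measure $\nu$, not concentrated on a hyperplane, whose cumulant function $u$ has the following properties.*

1. *$\Omega\subset D$, and on $\Omega$ we have $u_k\to u$ and $\nabla u=p\circ\delta$.*
2. *If $\sup_ku_k(y)<\infty$ for almost every $y$ in an open set $V$, then $V\subset D$ and $\nabla u_k\to\nabla u$ on $V$.*

*Proof.* For almost every $y\in\Omega$, the point $z_k(y)$ is eventually interior to $K$. Then
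$$\nabla u_k(y)=p(z_k(y))\to p(\delta(y)).$$
Every point of $\Omega$ lies in the interior of a simplex whose vertices $y_0,\dots,y_d$ have this property. The monotonicity inequalities $\nabla u_k(y)^T(y_i-y)\le\nabla u_k(y_i)^T(y_i-y)$ then bound $\nabla u_k$ near that point, uniformly in $k$.

Fix $\bar y\in\Omega$ and normalize $u_k(\bar y)=0$. As $\Omega$ is connected, the $u_k$ are locally uniformly bounded on $\Omega$. So the probability measures $e^{\bar y^T\theta}\nu_k$ have uniformly bounded exponential moments. A subsequence converges weakly, and we write the limit as $e^{\bar y^T\theta}\nu$.

On the interior of the convex set $\{\sup_ku_k<\infty\}$, uniform integrability gives $u_k\to u<\infty$ and $\nabla u_k\to\nabla u$. This interior contains $\Omega$ and every $V$ as in the second claim. The identity $\nabla u=p\circ\delta$ holds almost everywhere on $\Omega$, hence everywhere by continuity. Finally, $\nabla u(\Omega)=p(\operatorname{int}K)$ is open, so $\nu$ is not concentrated on a hyperplane. □

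In particular, $\delta=p^{-1}\circ\nabla u$ is an analytic diffeomorphism from $\Omega$ onto $\operatorname{int}K$, with inverse $\nabla Q$.

### 3.2 The effect of a facet

Outside $\Omega$ the priors could escape to infinity, and $u$ need not describe $\delta$ there. The next lemma gives a condition under which the description extends across a facet. It also holds for both risk terms.

**Lemma 3.3.** *In the situation of Lemma 3.2, let $F$ be a facet of $K$ with outer unit normal $v$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and let $z_1$ lie in the relative interior of $F$. Suppose that $Q|_K$ has a $C^2$ extension near $z_1$ with $\nabla^2Q(z_1)\succ0$, and that $v$ is not an eigenvector of $\nabla^2Q(z_1)$. Then $\Pi\,\nabla^2u\;v=0$ on $D$.*

*Proof.* Let $y_1=\nabla Q(z_1)$ and let $\zeta$ be the local inverse of the extended map $\nabla Q$. Put $H(y)=v^T(\zeta(y)-z_1)$. Then $\nabla H(y_1)=\nabla^2Q(z_1)^{-1}v$. Hence $\partial_vH(y_1)>0$, and there is $e\perp v$ with $\partial_eH(y_1)>0$.

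Consider $y$ near $y_1$. If $H(y)\le0$, then $\zeta(y)\in K$ satisfies the first order condition, so $\delta(y)=\zeta(y)$. In particular $y\in\Omega$ if $H(y)<0$. If $H(y)>0$, then $y=y'+tv$ with $t>0$, $H(y')=0$ and $y'$ near $y_1$. Adding an outer normal does not change the minimizer, so $\delta(y)=\zeta(y')$. Thus where $H>0$, the rule takes values in the relative interior of $F$ and is constant in the direction $v$.

Choose a small $\tau>0$ and a small ball $V$ around $y_1+\tau e$, such that $H>0$ on $V$ and $V-2\tau e\subset\Omega$. For almost every $y\in V$, the point $z_k(y)$ eventually lies in $\operatorname{int}K$ or in the relative interior of $F$. Its optimality condition gives
$$\Pi\nabla u_k(y)=\Pi p(z_k(y))\to\Pi p(\delta(y)).$$
By convexity,
$$u_k(y)\le u_k(y-2\tau e)+2\tau\,e^T\nabla u_k(y).$$
The right side is bounded in $k$, because $y-2\tau e\in\Omega$ and $e\perp v$. Lemma 3.2 now yields $V\subset D$ and $\Pi\nabla u=\Pi p\circ\delta$ on $V$. The last function is constant in the direction $v$. So $\Pi\nabla^2u\,v=0$ on $V$, and by analyticity on $D$. □

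### 3.3 Cumulant functions with straight gradient lines

**Lemma 3.4.** *Let $d\ge2$. Let $u$ be either the cumulant function of a measure $\nu$ that is not concentrated on a hyperplane, or a strictly convex real analytic function on $D=\mathbb R^d$. Suppose that $\nabla^2u\,\nabla u$ is parallel to $\nabla u$ on a non-empty open subset of $D$. Then $u$ has a minimizer $y_*$, and on $D$ it is a function of $|y-y_*|$. In the first case, $e^{y_*^T\theta}\nu$ is rotation invariant.*

*Proof.* By analyticity the hypothesis holds on all of $D$. The set $D'=\{y\in D\mid\nabla u\ne0\}$ omits at most one point of $D$, so it is connected. Put $\omega=\nabla u/|\nabla u|$.

*Step 1: $u$ has the same profile along all gradient lines.* The derivative of $\omega$ in the direction $\omega$ is $(I-\omega\omega^T)\nabla^2u\,\omega/|\nabla u|=0$. So the integral curves of $\omega$ are straight. The vector $\nabla|\nabla u|=\nabla^2u\,\omega$ is parallel to $\nabla u$. So locally $|\nabla u|=\Lambda(u)$ for a smooth positive function $\Lambda$.

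For $y\in D'$ define $\ell_y(s)=u(y+s\,\omega(y))\in(-\infty,\infty]$ for $s\in\mathbb R$. Near $s=0$ it solves $\ell'=\Lambda(\ell)$. Therefore, if $y'$ is close to $y$, there is a small $t$ with $\ell_{y'}(s)=\ell_y(s+t)$ for small $s$. This identity extends to all real $s$. Indeed, both sides are cumulant functions of measures on the line in the first case, and both are analytic on $\mathbb R$ in the second.

As $D'$ is connected, all $\ell_y$ are translates of each other. In particular $\inf\ell_y\le u(y')$ for all $y,y'\in D'$. Hence $\inf\ell_y=\inf u$.

*Step 2: the infimum is attained.* Suppose it is not. Each $\ell_y$ is convex and lower semicontinuous with $\ell_y'(0)>0$, so it must then be finite and strictly increasing on $(-\infty,0]$. The corresponding half-line lies in $D$. By analyticity in $s$,
$$\nabla u(y+s\,\omega(y))=\ell_y'(s)\,\omega(y)\qquad\text{for }s\le0.$$
Since $d\ge2$, there are nearby points $y_1\ne y_2$ in $D'$ with $u(y_1)=u(y_2)$. They have the same profile $\ell$. Their directions $\omega_1,\omega_2$ differ, because $\nabla u$ is injective. Monotonicity of $\nabla u$ gives
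$$\ell'(s)\,(\omega_1-\omega_2)^T\big(y_1-y_2+s(\omega_1-\omega_2)\big)\ge0\qquad\text{for all }s\le0 .$$
As $\ell'(s)>0$, this fails for $s\to-\infty$.

*Step 3: conclusion.* By strict convexity $u$ has exactly one minimizer $y_*$. By Steps 1 and 2, it lies on every half-line $\{y+s\,\omega(y)\mid s<0\}$. Let $\ell$ be the common profile, translated to have its minimum at $0$. Then $u(y)=\ell(|y-y_*|)$ on $D$.

In the first case, $e^{y_*^T\theta}\nu$ and its image under a rotation close to the identity have the same cumulant function on an open set. So they coincide, and such rotations generate all rotations. □

### 3.4 Rigidity

**Theorem 3.5.** *Let Assumption 2.1 hold and let the risk term be (SD). If a regularized estimator $x_P(\hat\mu)$ is admissible, then there are $\beta>0$ and $\eta\in\mathbb R^n$ with*
$$P(x)=\beta\,\sigma(x)-x^T\eta\qquad\text{for all }x\in X. \tag{3.1}$$
*In this case $x_P(\hat\mu)=x^*\big(\frac\alpha\beta(\hat\mu+\eta),\Sigma\big)$. Conversely, every $P$ of the form (3.1) with $\beta>\alpha$ gives an admissible estimator.*

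*Proof.* Let $\delta=\nabla Q^*$ be admissible, and take $u$ from Lemma 3.2.

*Step 1: $u$ is radial.* Inverting $p(z)=\gamma z/\sqrt{1+|z|^2}$ gives $\delta=a\,\nabla u$ on $\Omega$, with $a=(\gamma^2-|\nabla u|^2)^{-1/2}$. The Jacobian of $\delta$ is
$$a\,\nabla^2u+a^3\,\nabla u\,(\nabla^2u\,\nabla u)^T .$$
It is symmetric because $\delta$ is a gradient. Hence $\nabla^2u\,\nabla u$ is parallel to $\nabla u$ on $\Omega$.

By Lemma 3.4, $D$ is an open ball around $y_*$ of radius $s_0\le\infty$, and $u(y)=\ell(|y-y_*|)$. Here $\ell$ is the even cumulant function of a marginal of $e^{y_*^T\theta}\nu$. It satisfies $\ell'(0)=0$ and $\ell''>0$ on $(-s_0,s_0)$.

Let $\bar t=\max_K|z|$. Since $\nabla u(\Omega)=p(\operatorname{int}K)$, the equation
$$\ell'(\varphi(t))=\frac{\gamma t}{\sqrt{1+t^2}} \tag{3.2}$$
defines an analytic function $\varphi$ on $(0,\bar t)$, with $\varphi>0$ and $\varphi'>0$. Put $g(t)=\varphi(t)/t$. Inverting $\delta$ gives
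$$\nabla Q(z)=y_*+g(|z|)\,z,\qquad \nabla^2Q(z)=g(|z|)\,I+\frac{g'(|z|)}{|z|}\,zz^T\succ0 \tag{3.3}$$
on $\operatorname{int}K\setminus\{0\}$. A lower semicontinuous convex function is continuous along segments. So (3.3) also provides a smooth extension of $Q$ near every boundary point with $0<|z|<\bar t$.

*Step 2: $g$ is not constant.* Suppose $g\equiv g_0$. By (3.2) and analyticity, $\ell'(s)=\gamma s/\sqrt{g_0^2+s^2}$ on $(-s_0,s_0)$. Thus $e^\ell$ continues analytically along the whole real axis.

A finite end point of the interval of convergence of the Laplace transform of a positive measure is a singularity [27, Chapter II, Theorem 5b]. Hence $s_0=\infty$. Then $e^\ell$ is entire and $\ell'$ is meromorphic on $\mathbb C$. But $(\ell')^2=\gamma^2s^2/(g_0^2+s^2)$ has simple poles at $\pm ig_0$. This is impossible for the square of a meromorphic function.

*Step 3: $u$ is quadratic.* As $K$ is bounded, it has a facet $F$ whose hyperplane misses the origin. Since $d\ge2$, the norm $|z|$ is not constant on the relative interior of $F$, and it takes values in $(0,\bar t)$ there. The zeros of $g'$ are isolated by Step 2. So we can choose $z_1$ in the relative interior of $F$ with $\Pi z_1\ne0$ and $g'(|z_1|)\neq0$. By (3.3),
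$$\Pi\,\nabla^2Q(z_1)\,v=\frac{g'(|z_1|)}{|z_1|}\,(v^Tz_1)\,\Pi z_1\ne0 .$$
Lemma 3.3 applies. It shows that
$$\Pi\nabla u(y)=\frac{\ell'(|y-y_*|)}{|y-y_*|}\,\Pi(y-y_*)$$
is constant in the direction $v$. Hence $\ell'(s)=cs$ for some $c>0$.

By (3.2) and (3.3), $\nabla Q=y_*+p/c$. So $Q-q/c$ is affine on $K$. On $X$ every affine function is linear, because $x^T\mathbf 1=1$. This proves (3.1) with $\beta=\alpha/c$.

*Step 4: the converse.* Let $c=\alpha/\beta<1$ and take the prior
$$\mu\sim\mathcal N\Big(\frac{c}{1-c}\,\eta,\ \frac{c}{1-c}\,\frac{\Sigma}{S}\Big).$$
The posterior mean is $c(\hat\mu+\eta)$. So $x_P(\hat\mu)$ is the almost surely unique Bayes estimator, and it is therefore admissible. □

## 4 Robust counterparts

### 4.1 Choice of uncertainty sets

**Definition 4.1.** *Let $U\subset\mathbb R^n$ be non-empty, compact, convex and independent of the sample. The robust estimator for the uncertainty set $\hat\mu+U$ is*
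$$x_{rob}=\arg\min_{x\in X}\ \max_{r\in\hat\mu+U}f(x,r,\Sigma)=\arg\min_{x\in X}\ \{f(x,\hat\mu,\Sigma)+h_U(x)\},$$
*where $h_U(x)=\max_{w\in U}(-x^Tw)$. We call $U$* trivial *if $h_U$ is affine on $X$.*

A trivial set acts like a single point and merely shifts the sample mean. The shifted confidence ellipsoid
$$\mathcal E(\kappa,\eta)=\{w\mid(w-\eta)^T\Sigma^{-1}(w-\eta)\le\kappa^2\}$$
has the penalty $\kappa\sigma(x)-x^T\eta$.

**Theorem 4.2.** *Let Assumption 2.1 hold and let the risk term be (SD). Let $h$ be convex and lower semicontinuous on $X$, finite on its relative interior, and not affine. The minimizer of $f(x,\hat\mu,\Sigma)+h(x)$ over $X$ is admissible if and only if*
$$h(x)=\kappa\sigma(x)-x^T\eta\quad\text{on }X\qquad\text{for some }\kappa>0,\ \eta\in\mathbb R^n.$$
*Otherwise it is strictly dominated. In particular, a non-trivial $U$ is admissible if and only if $h_U=h_{\mathcal E(\kappa,\eta)}$ on $X$ for some $\kappa>0$ and $\eta$.*

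*Proof.* The function $P=\rho+h$ is strictly convex where it is finite, so it is a regularizer. It has the form (3.1) exactly if $h=(\beta-\alpha)\sigma-x^T\eta$. As $h$ is convex and not affine, this requires $\beta>\alpha$. Both directions now follow from Theorem 3.5. □

**Example 4.3.** The following choices are strictly dominated under (SD), whatever their size.

1. Non-trivial polyhedral sets, such as boxes when short sales make them non-trivial. Their penalties are piecewise affine, whereas $\sigma$ is strictly convex.
2. Ellipsoids with a positive definite shape matrix $\Xi$, unless $x^T\Xi x$ is a multiple of $x^T\Sigma x$ on $X$. Indeed, suppose $\sqrt{x^T\Xi x}=\kappa\sigma+l$ with $l$ affine. Squaring shows that $l\sigma$ is a polynomial on $X$, which forces $l=0$ there. For long-only portfolios the exception means $\Xi\propto\Sigma$. So diagonal ellipsoids are dominated as soon as two assets are correlated.
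3. The ridge penalty $|x|^2$ and, for long-only portfolios, the entropy penalty $\sum_i x_i\log x_i$.

**Remark 4.4.** The second uncertainty set of [24, Example 4.6], with $\Sigma$ in place of its estimate, is also dominated for $S\ge2$, for a simpler reason. It has the form $\hat\mu+U$, where the ellipsoid $U$ depends on the residuals $R_i-\hat\mu$ and is thus independent of $\hat\mu$. By sufficiency and strict convexity, an admissible estimator is almost surely a function of $\hat\mu$. Almost all $h_U$ would therefore agree on $X$ up to constants. Since $U$ is arbitrarily small with positive probability, they would all be constant. But $U$ is almost surely non-degenerate.

**Remark 4.5.** The condition $d\ge2$ is needed. For $d=1$, take the uniform prior for $\theta$ on an interval containing $[-\gamma,\gamma]$. Its posterior mean $u'$ is bounded and analytic, with $0<u''<1$. The Bayes rule is the regularized rule with $Q'=(u')^{-1}\circ q'$. The penalty $Q-q$ is strictly convex, but it is not of the form in Theorem 4.2.

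### 4.2 The variance as risk term

Under (V) the confidence ellipsoid is no longer an exception.

**Proposition 4.6.** *Let Assumption 2.1 hold and let the risk term be (V). For every non-degenerate ellipsoid $U$, the robust estimator is strictly dominated.*

*Proof.* Here $Q=q+m+\text{affine}$, where $m(z)$ is a positive multiple of $\sqrt{x^T\Xi x}$ at $x=x_0+Bz$. The function $m$ is smooth, positive and strictly convex. Suppose that the rule is admissible. Lemma 3.2 gives $\nabla u=\gamma\delta$ on $\Omega$, so
$$\nabla^2u(\nabla Q(z))=\gamma\,\nabla^2Q(z)^{-1}\qquad\text{for }z\in\operatorname{int}K .$$

Let $F$ be any facet, with normal $v$. Suppose $v$ is not an eigenvector of $\nabla^2Q(z_1)$ at some relative interior point $z_1$ of $F$. By Lemma 3.3 and the last display, $v$ is then an eigenvector of $\nabla^2Q$ throughout $\operatorname{int}K$. By continuity it is one at $z_1$, a contradiction.

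Hence $\Pi\nabla^2Q\,v=0$ on $F$, that is, $\partial_vQ$ is constant on $F$. The same holds for $\partial_vq=\gamma v^Tz$, and thus for $\partial_vm$. Now $m\,\partial_vm$ is affine, while $m$ is strictly convex on $F$ and $\dim F\ge1$. So $\partial_vm=0$ on $F$.

At each vertex of $K$ the normals of the adjacent facets span $\mathbb R^d$. Hence $\nabla m$ vanishes at every vertex, which contradicts strict convexity. □

## 5 Estimators via resampled portfolios

### 5.1 Resampling as regularization

**Definition 5.1.** *Let $(\xi,C)$ be a random pair, independent of the sample, with $C$ almost surely positive definite and $\mathbf E(|\xi|+\|C\|)<\infty$. Assume that its support contains $\mathbb R^n\times\{C_0\}$ for some positive definite $C_0$. The* resampled estimator *is $x_{re}(\hat\mu)$, where*
$$x_{re}(r)=\mathbf E\,x^*(r+\xi,C).$$
*The resampling is called* normal *if $\xi$ is non-degenerate normal and independent of $C$.*

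Michaud's procedure with parameters $(\hat\mu,\Sigma)$ is normal. It has $\xi\sim\mathcal N(0,\Sigma/S)$, and $C$ is either $\Sigma$ or, for $S>n$, a Wishart matrix. The definition also covers the elliptical resampling of [24, Definition 5.1] for $S>n$ and a positive resampling density with finite second moments, using the sample covariance and any of the L-estimates considered there. Averaging over only finitely many resamples makes the objective worse, by Jensen's inequality.

The idea that random perturbation acts as regularization is familiar from online learning, see Abernethy et al. [1].

**Proposition 5.2.** *The resampled estimator is a regularized estimator. Its values lie in the relative interior of $X$.*

*Proof.* The function
$$G(r)=\mathbf E\max_{x\in X}\ \{x^T(r+\xi)-\rho_C(x)\}$$
is convex. It is differentiable with $\nabla G=x_{re}$, by uniqueness of the maximizer and dominated convergence. It differs from the support function of $X$ by a bounded amount. So $P=G^*$ is finite exactly on $X$, and $x_P=\nabla G$.

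The map $x^*$ is continuous and $x^*(\cdot,C_0)$ is onto $X$. Hence $x^*(r+\xi,C)$ lies in the relative interior of $X$ with positive probability. Its mean therefore lies there too. □

**Theorem 5.3.** *Let Assumption 2.1 hold. Under (SD), every resampled estimator is strictly dominated. Under (V), every normal resampled estimator is strictly dominated.*

*Proof.* Under (SD), Theorem 3.5 shows that for an admissible regularized estimator the map $x_P$ is onto $X$. By Proposition 5.2, $x_{re}$ is not onto.

Under (V), suppose that the resampled rule $\delta$ is admissible. Here $\Omega=\mathbb R^d$, so Lemma 3.2 gives $\nabla u=\gamma\delta$ everywhere. The function $k(s)=u(se_1)$ is a strictly convex cumulant function with bounded derivative. Its measure thus has bounded support, and its Laplace transform is entire of exponential type.

On the other hand, $\delta$ is the convolution of a bounded function with a normal density. So $k'$, and with it $k$, extends to an entire function. The Laplace transform $e^k$ then has no zeros in $\mathbb C$. By Hadamard's factorization theorem $k$ is affine, a contradiction. □

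### 5.2 An explicit improvement

Under (SD) a better estimator can be written down. We use Stein's identity to turn domination into a differential inequality, as in Brown [6]. We solve the inequality by a commutator, a device known from underdetermined linear differential equations, see Gromov [13].

**Proposition 5.4.** *Let Assumption 2.1 and (SD) hold, and let $\delta$ be the rule of a normal resampled estimator. Put $a(y)=p(\delta(y))-y$ and $\mathcal D_i=\partial_i+a_i$.*

1. *There are indices $i\neq l$ such that $w=\partial_ia_l-\partial_la_i$ is non-zero on a dense open set.*
2. *Let $\chi\not\equiv0$ be smooth with compact support in $\{w\ne0\}$, and put*
$$g=\mathcal D_i(\chi^2/w)\,e_l-\mathcal D_l(\chi^2/w)\,e_i .$$
*For all sufficiently small $\varepsilon>0$, the map $\delta+\varepsilon g$ is a rule and*
$$j(\theta,\delta+\varepsilon g)\le j(\theta,\delta)-\tfrac\varepsilon2\,\mathbf E_\theta\,\chi(y)^2\qquad\text{for all }\theta\in\mathbb R^d .$$

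*Proof.* 1. We have $\delta=\nabla G$ with $G=Q^*$ real analytic, and $G$ differs from the support function of $K$ by a bounded amount. If $G$ were affine on a segment, it would be affine on the whole line through it. Then $K$ would have zero width in that direction. So $G$ is strictly convex.

The Jacobian of $p\circ\delta=\gamma\nabla G/\sqrt{1+|\nabla G|^2}$ is symmetric exactly where $\nabla^2G\,\nabla G$ is parallel to $\nabla G$. If this held everywhere, $G$ would be radial about some point by Lemma 3.4. The range of $\nabla G$ would then be rotation invariant. But this range is the interior of a polytope. So some $w$ is not identically zero, and $w$ is analytic.

2. The commutator $\mathcal D_i\mathcal D_l-\mathcal D_l\mathcal D_i$ is multiplication by $w$. Hence
$$\operatorname{div}g+a^Tg=\mathcal D_ig_i+\mathcal D_lg_l=-\chi^2 .$$
Every term of $g$ contains a factor $\chi$, so $|g|\le M|\chi|$ for a constant $M$. Since $\delta$ is interior and $g$ has compact support, $\delta+\varepsilon g$ is feasible for small $\varepsilon$. Stein's identity $\mathbf E_\theta\,\theta^Tg=\mathbf E_\theta[y^Tg-\operatorname{div}g]$ and the bound $\nabla^2q\preceq\gamma I$ give
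$$j(\theta,\delta+\varepsilon g)-j(\theta,\delta)\le\varepsilon\,\mathbf E_\theta[\operatorname{div}g+a^Tg]+\tfrac{\gamma\varepsilon^2}{2}\mathbf E_\theta|g|^2\le-\varepsilon\big(1-\tfrac{\gamma M^2\varepsilon}{2}\big)\mathbf E_\theta\chi^2 .$$
The claim follows for $\varepsilon\le1/(\gamma M^2)$. □

So the resampled portfolio can be improved for all $\mu$ by a correction confined to an arbitrarily small neighbourhood of almost any value of $y$.

## 6 Estimated covariance matrices

We now drop normality and the knowledge of $\Sigma$, and keep $X$ and $f$. We sample a fixed time window more and more often. Then covariances are learned while means remain uncertain.

**Assumption 6.1.** *The returns over $S$ subperiods are $R_i=\mu/S+\epsilon_i/\sqrt S$. The $\epsilon_i$ are i.i.d. and centred, with a density, finite fourth moments and positive definite covariance matrix $\Sigma$. The parameters $\mu$ and $\Sigma$ and the law of $\epsilon_1$ are unknown and do not depend on $S$.*

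This includes elliptical returns with a density and finite fourth moments. Let $Y_S=\sum_iR_i$, let $\hat\Sigma_S$ be $S$ times the sample covariance matrix, and put $J_S(\hat x)=\mathbf Ef(\hat x,\mu,\Sigma)$.

The *limit problem* for $\Sigma$ is the problem of Section 2 with a single observation $Y\sim\mathcal N(\mu,\Sigma)$. We denote its expected objective by $J_\Sigma(\mu,\pi)$ for $\pi:\mathbb R^n\to X$. A sequence of estimators $\hat x_S$ has the *limit rules* $\pi_\Sigma$ if $\pi_\Sigma(y)$ is continuous in $(y,\Sigma)$ and $\hat x_S-\pi_\Sigma(Y_S)\to0$ in probability under every model of Assumption 6.1. Then $J_S(\hat x_S)\to J_\Sigma(\mu,\pi_\Sigma)$.

Two examples follow from the consistency of $\hat\Sigma_S$ and the continuity of unique minimizers.

- Michaud's original procedure, which resamples means and covariances from the fitted normal law, has the limit rules $\pi_\Sigma(y)=\mathbf E\,x^*(y+\xi,\Sigma)$ with $\xi\sim\mathcal N(0,\Sigma)$.
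- The robust estimator for $(Y_S+U(\hat\Sigma_S))\times\{\hat\Sigma_S\}$, with $U(\cdot)$ Hausdorff continuous, has as limit rules the robust estimators for $U(\Sigma)$.

**Theorem 6.2.** *Let $\hat x_S$ have the limit rules $\pi_\Sigma$, for either risk term. There is one sequence of estimators $\hat x_S'$ such that, under every model of Assumption 6.1,*
$$\limsup_{S\to\infty}\ \big[J_S(\hat x_S')-J_S(\hat x_S)\big]\le0 .$$
*The inequality is strict, for every $\mu$ and every law of $\epsilon_1$ with covariance $\Sigma$, whenever $\pi_\Sigma$ is inadmissible in the limit problem for $\Sigma$.*

*Proof.* For positive definite $C$, let $\mathcal I(C)$ be the set of $\pi'$ with $J_C(\mu,\pi')\le J_C(\mu,\pi_C)$ for all $\mu$. Put
$$\Gamma(C)=\sup_{\pi'\in\mathcal I(C)}\|\pi'-\pi_C\|,$$
with the norm of $L^2(\mathcal N(0,I_n))$. The function $\Gamma$ is bounded, and $\Gamma(C)>0$ if $\pi_C$ is inadmissible.

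*Step 1: construction.* Let $N=\lceil\sqrt S\rceil$. Let $\tilde\Sigma$ be $S$ times the sample covariance of the first $N$ returns, rounded to a grid of mesh $1/S$. Then $\|\tilde\Sigma-\Sigma\|=O_P(S^{-1/4})$.

For each of the countably many grid values, consider the positive definite matrices within distance $S^{-1/8}$ of it. Choose among them a matrix $C$ at which $\Gamma$ is at least half of its supremum over this set. Then choose $\pi'\in\mathcal I(C)$ with $\|\pi'-\pi_C\|\ge\Gamma(C)/2$. Define
$$\hat x_S'=\tfrac12(\pi'+\pi_C)(Y'),\qquad Y'=\frac{S}{S-N}\sum_{i>N}R_i .$$
If there is no such matrix, or if $N\ge S$, use any fixed portfolio.

*Step 2: comparison.* With probability tending to one, $\|\tilde\Sigma-\Sigma\|\le S^{-1/8}$. On this event
$$\|C-\Sigma\|\le2S^{-1/8},\qquad\|\pi'-\pi_C\|\ge\Gamma(\Sigma)/4 .$$
The vector $Y'$ is independent of $(C,\pi')$. Its law tends to $\mathcal N(\mu,\Sigma)$ in total variation. This is Prokhorov's form of the central limit theorem, valid for i.i.d. vectors with a density and finite covariance, see [2]. On the event above, $\mathcal N(\mu,C)$ also tends to $\mathcal N(\mu,\Sigma)$ in total variation, and $\rho_C\to\rho_\Sigma$ uniformly on $X$.

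For fixed $\mu$ the loss is bounded. So, uniformly on that event, the conditional objective of $\hat x_S'$ given the first $N$ returns equals $J_C(\mu,\frac12(\pi'+\pi_C))+o(1)$. By (2.1), the definition of $\mathcal I(C)$ and the continuity of $C\mapsto J_C(\mu,\pi_C)$, it is at most
$$J_\Sigma(\mu,\pi_\Sigma)-c_0\int|\pi'-\pi_C|^2\,d\mathcal N(\mu,\Sigma)+o(1).$$
This proves the weak inequality.

The integrand is uniformly bounded, and $\mathcal N(0,I_n)$ is absolutely continuous with respect to $\mathcal N(\mu,\Sigma)$. So if $\Gamma(\Sigma)>0$, the integral is bounded below by a positive constant that does not depend on $S$. This proves the strict inequality. □

The regret $J_S(\hat x_S)-\min_X f(\cdot,\mu,\Sigma)$ is bounded in $S$. A strict inequality thus removes a non-vanishing fraction of it. By Theorem 5.3 this applies to Michaud's original procedure for every $\Sigma$ and both risk terms. By Theorem 4.2 it applies under (SD) whenever $U(\Sigma)$ is non-trivial and does not act on $X$ like a shifted confidence ellipsoid.

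**Remark 6.3.** Under (SD) the ellipsoid remains an exception. Suppose $U(\Sigma)=\mathcal E(\kappa,\eta)$ with $\kappa>0$, and let the $\epsilon_i$ be normal. For every $S$, the estimator $\pi_\Sigma(Y_S)$ is Bayes for one fixed normal prior on $\mu$. Differences of objectives are bounded by a multiple of $1+|\mu|$. Integrating against the prior and applying Fatou's lemma shows that no sequence achieves the strict inequality for all $\mu$.

## 7 Summary

For normal returns with known covariance, a feasible polytope of dimension at least two and the mean–standard deviation objective, we have determined all admissible robust counterparts with a fixed non-trivial uncertainty set. They are those equivalent to a shifted confidence ellipsoid. All others are strictly dominated at every sample size, and so is the resampled portfolio. With estimated covariances the domination persists to first order under high-frequency sampling.

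The results do not say that the Markowitz estimator itself is the dominating one, and they give no numerical lower bound on the gain. Theorem 3.5 leaves open the regularizers (3.1) with $\beta\le\alpha$, which add no risk aversion and include the plug-in estimator. Exact finite sample admissibility with completely unknown $\Sigma$ is also not settled here.
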